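# Thresholded Multi-Axis Gaussian Graphical Models Can Need Polynomially Many Leading Principal Components

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Multi-axis Gaussian graphical models learn a cell network and a gene network from one data matrix. Andrew et al. scale them to a million cells by keeping $r$ leading principal components, assigning them eigenvalues, and thresholding the result. Memory is linear in the number $d$ of cells when $r$ is constant, but it is not known how large $r$ must be for the network to be correct.

**Results:** We answer this up to constant factors for well-conditioned Gaussian data whose cell network consists of copies of one motif on $\Delta+1$ cells, when cells outnumber genes by a large enough constant factor. A set of at most $d^{1-\varepsilon}$ components recovers all such networks exactly when a statistic of its eigenvalues is at least of order $\log d$. With proportionally many independent genes, the number of leading components needed is of order
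$$d\,(\log d/d)^{3/(4\Delta-1)}.$$
This exceeds $d^{4/7}$ already for triangles. The lower bound holds for every assignment of eigenvalues, even one that uses the true network. In contrast, with proportionally many genes, $O(\log d)$ components spaced evenly through the spectrum suffice for every well-conditioned gene network. The upper bounds assume that the spectra of both networks are known.

**Supplementary information:** All proofs are in the appendices.

**Keywords:** Gaussian graphical models, multi-axis models, principal components, lower bounds

## 1 Introduction

In a single-cell expression matrix, neither the genes nor the cells are independent. The Kronecker-sum model [1, 2] gives each axis its own precision matrix, whose nonzero entries form a conditional dependence network. The GmGM algorithm [3] exploits the fact that the maximum likelihood estimate of each matrix has the same eigenvectors as the corresponding Gram matrix of the data.

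Andrew et al. [4] keep only the $r$ leading eigenvectors. For constant $r$, this lowers the cost on a matrix with $O(d)$ rows and columns to $O(d)$ space and $O(d^2)$ time. In their simulations, accuracy at fixed $r$ stays roughly level as $d$ grows, even though the share of variance explained falls. One might hope to turn this into a recovery guarantee, perhaps with a slowly growing rank and better eigenvalues. We show that this is impossible, and we find the rank that is needed.

The obstruction can be seen on three cells. When there are far more cells than genes, a principal component behaves roughly like one draw from $\mathcal N(0,(\Psi+\mu I)^{-1})$. Here $\Psi$ is the cell precision matrix and $\mu$ is an eigenvalue of the gene precision matrix.

**Example 1.** For the triangle
$$\Psi_0=\begin{pmatrix}3&2&1\\2&4&2\\1&2&3\end{pmatrix},\qquad \big[(\Psi_0+\mu I)^{-1}\big]_{13}=\frac{-\mu}{\det(\Psi_0+\mu I)} .$$
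Components with $\mu$ near $0$ show almost no trace of the edge $\{1,3\}$. Components with well-separated values of $\mu$ reveal it.

Leading components tend to have nearly equal eigenvalues, so they repeat the same view of the network. Recovering conditional dependence takes several different views.

We know of no earlier lower bound on the rank for this problem. The closest work is of four kinds.

- Overlaps of sample eigenvectors with fixed matrices were computed on average by Ledoit and Péché [5], and individually in [6, 7]. Those results concern independent samples and proportional dimensions. We need a version for dependent samples, and prove one by conditioning.
- Nadakuditi [8] showed that non-leading components can be the most informative about a low-rank signal when the noise spectrum is disconnected.
- Kong and Valiant [9] showed that estimating a scalar from few samples is governed by polynomial approximation in the covariance. Our interpolation argument is in the same spirit.
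- The papers [10, 11] ask which sparse graphs have low-rank representations when the factors can be chosen freely. Here the factors are dictated by the data.

Our contribution is a criterion, sharp up to constants on repeated motifs, for whether a given set of components can recover the cell network. It yields polynomial lower bounds for leading components and logarithmic upper bounds for evenly spaced ones.

## 2 Materials and methods

### 2.1 Notation

The data matrix $X$ has $d$ rows (cells) and $n<d$ columns (genes). The nonzero eigenvalues of $XX^T$ are $e_1>\dots>e_n$, with unit eigenvectors $u_1,\dots,u_n$. Let $\xi_i$ be the median of $e_i/d$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Psi+s$ for $\Psi+sI$.

Fix $\Delta\ge2$ and put $m=\Delta+1$. The cells form $N=d/m$ blocks, and $(p,a)$ is the cell of *type* $a\le m$ in block $p\le N$. For a $d\times d$ matrix $Y$, the block trace $\operatorname{tr}_N Y$ is the sum of its $N$ diagonal $m\times m$ blocks.

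Limits are taken as $d,n\to\infty$, and "with high probability" means with probability tending to one. Positive constants $c,C$ may depend on the fixed parameters, but never on $d$, $n$, the gene network or the chosen components.

### 2.2 Assumptions

Fix $\kappa\ge4$, $\varepsilon\in(0,1)$ and numbers $1\le\psi_1<\dots<\psi_m\le\kappa$.

**Assumption 1.** $X$ has the Kronecker-sum density proportional to
$$\exp\big(-\tfrac12\operatorname{tr}(X^T\Psi X)-\tfrac12\operatorname{tr}(XBX^T)\big).$$
The gene matrix $B$ is any symmetric matrix with eigenvalues $0\le\mu_1\le\dots\le\mu_n\le\kappa$.

**Assumption 2.** $\Psi=I_N\otimes\Psi_0$, where the *motif* $\Psi_0$ is an unknown symmetric matrix with eigenvalues $\psi_1,\dots,\psi_m$.

**Assumption 3.** $n\le\gamma_0d$, where $\gamma_0>0$ is a small constant depending only on $\kappa$ and the $\psi_l$.

**Assumption 4.** The retained components form a deterministic set $\mathcal I\subseteq\{1,\dots,n\}$ of size $r\le d^{1-\varepsilon}$.

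The cell network has maximum degree at most $\Delta$, so it has $O(d)$ edges, as required in [4]. Assumption 2 strengthens the lower bounds and restricts the upper bounds. The estimators below never use the order of the cells. The law of the $e_i$ is the same for all motifs.

### 2.3 The model

We study all estimates of the form
$$M_\lambda=\sum_{i\in\mathcal I}\lambda_i\,u_iu_i^T,\qquad\lambda\in\mathbb R^{\mathcal I}.$$
A network is read off by keeping the off-diagonal entries of largest magnitude, either globally or for each cell. Algorithm 1 of [4], applied to Gaussian data, is the case $\mathcal I=\{1,\dots,r\}$ with a particular $\lambda$. Giving the discarded directions a common nonzero eigenvalue produces no new off-diagonal entries, because it is equivalent to shifting $\lambda$.

Tensors and shared axes are included. The matricization along one axis has the density of Assumption 1, with $B$ the direct sum, over the modalities containing that axis, of the Kronecker sums of the other axes.

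### 2.4 Theory

Define the *spread of order $k$* of the retained components by
$$J_k=J_k(\mathcal I)=\min_{y_1,\dots,y_{k-1}\in\mathbb R}\ \sum_{i\in\mathcal I}\ \prod_{j=1}^{k-1}(\xi_i-y_j)^2 .$$
It is small when the retained eigenvalues cluster around $k-1$ points. In experimental design, $1/J_k$ is the variance of the leading coefficient in a polynomial regression of degree $k-1$ at the points $\xi_i$ [12]. It can be read from the scree plot: replacing $\xi_i$ by $e_i/d$ changes $\sqrt{J_k}$ by $o(1)$ with high probability (Lemma 1).

Call a pair of cells $\{x,y\}$ *outranked $h$ times* in $M$ if at least $h$ cells $y'\ne x$ have $|M_{xy'}|>|M_{xy}|$, and the same holds with $x$ and $y$ exchanged. Call a motif *complete* if all its off-diagonal entries have magnitude at least $\theta_0$. The constant $\theta_0\in(0,1]$ comes from Lemma 5 and depends only on $\kappa$ and the $\psi_l$. Assumptions 1–4 are in force in all three theorems.

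**Theorem 1.** *For each $\eta\in(0,1)$ there are $c,C$ with the following property. If $J_\Delta\le c\log d$, then there is a complete motif, depending on $d,n,B,\mathcal I$, such that with high probability, simultaneously for all $\lambda\neq0$, at least $(1-\eta)N$ true edges are outranked*
$$d\,e^{-C(J_\Delta+1)}\ \ge\ d^{3/4}$$
*times in $M_\lambda$.*

A rule that keeps a bounded number of edges per cell reports none of these edges. A global threshold that keeps $O(d)$ edges reports only $O(d^{1/4})$ of them, since each one brings $d^{3/4}$ other pairs with it. Because the statement is simultaneous in $\lambda$, the eigenvalues may be chosen with knowledge of both $X$ and $\Psi$.

When even the ordinary spread $J_2$ is small, almost all edges of a large motif can be lost.

**Theorem 2.** *For each $\eta\in(0,1)$ there is $c$ with the following property. If $J_2\le c\log d$, then there is a complete motif such that with high probability, for all $\lambda\ne0$, either rule above recovers at most a fraction $2/m+\eta+o(1)$ of the true edges.*

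Theorem 1 is sharp up to the constant.

**Theorem 3.** *If $J_\Delta\ge\log d$, then there is a deterministic $\lambda$, depending on the spectra of $\Psi_0$ and $B$ but not on their eigenvectors, such that for every motif, with high probability,*
$$\max_{x\ne y}\big|(M_\lambda)_{xy}-\Psi_{xy}\big|\le C\sqrt{\log d/J_\Delta}.$$
*In particular, let $\theta\in(0,1]$ and $J_\Delta\ge C'\theta^{-2}\log d$. If all nonzero off-diagonal entries of the motif have magnitude at least $\theta$, then thresholding at $\theta/2$ recovers the network exactly with high probability.*

## 3 Algorithm

We now describe the eigenvalues used in Theorem 3. Let $\mathcal S=[-\tfrac12,\kappa+1]$. For a subspace $H\subseteq\mathbb R^d$ and $s\in\mathcal S$, let $R_H(s)$ be the inverse of the compression of $\Psi+s$ to $H$, extended by zero on $H^\perp$. Let $H_0$ be the orthogonal complement of the columns of $X$, and put
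$$\Phi(s)=\frac1N\,\mathbb E\operatorname{tr}_N R_{H_0}(s).$$

Write $\Psi_0=V\operatorname{diag}(\psi)V^T$ with $V$ orthogonal. Lemma 2 shows that $\Phi(s)=V\operatorname{diag}(\rho(s))V^T$, where the vector $\rho(s)\in\mathbb R^m$ does not depend on $V$. It also shows that $\tau(s)=\frac1m\sum_l\rho_l(s)$ is strictly decreasing. The procedure is as follows.

1. For $i\in\mathcal I$, set $\beta_i=\tau^{-1}(\xi_i)$, and let $f_i$ be the projection of $\rho(\beta_i)$ orthogonal to the all-ones vector $\mathbf 1$.
2. Set $\Gamma=\sum_{i\in\mathcal I} f_if_i^T$ and $w_i=f_i^T\Gamma^{+}\psi$, where $\Gamma^+$ is the pseudoinverse.
3. Set $\lambda_i=d\,\xi_iw_i$ and threshold $M_\lambda$ at $\theta/2$.

The first two steps use only the two spectra. The procedure is meant to show that Theorem 1 is tight, and we make no claim about its running time.

## 4 Results

Fix $\theta\in(0,\theta_0]$. Say that $\mathcal I$ *fails* if the conclusion of Theorem 1 holds with $\eta=\frac12$. Say that it *suffices* if some $\lambda$, not depending on the motif, gives exact recovery with high probability for every motif whose edges have magnitude at least $\theta$. By $r$ *evenly spaced* components we mean $\mathcal I=\{\lceil jn/r\rceil:1\le j\le r\}$.

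### 4.1 Proportionally many genes

**Corollary 1.** *Under Assumptions 1 and 2, let $n=\gamma d$ for a fixed $\gamma\le\gamma_0$.*

*(a) If $B=0$, the leading $r$ components fail for $r\le cr_*$ and suffice for $r\ge Cr_*$, where*
$$r_*=d\,(\log d/d)^{3/(4\Delta-1)}.$$
*For $r\le d^{4/7}$, the conclusion of Theorem 2 holds.*

*(b) For every $B$, $\lceil C\log d\rceil$ evenly spaced components suffice, and every set of at most $c\log d$ components fails.*

The algorithm of [4] stores $rd$ numbers and spends order $rd^2$ operations forming the entries of $M_\lambda$. At the rank required by (a), these costs exceed $d^{2-3/(4\Delta-1)}$ and $d^{3-3/(4\Delta-1)}$. As $\Delta$ grows, they approach the quadratic space and cubic time of the untruncated method.

### 4.2 Many more cells than genes

The same gap appears with dependent genes.

**Corollary 2.** *Under Assumptions 1 and 2, let $B$ be the Laplacian of a path, and let $n=\lfloor d^\alpha\rfloor$ for a fixed $\alpha\in(0,5/9]$. The leading $r$ components fail for $r\le cr_*$ and suffice for $r\ge Cr_*$, where*
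$$r_*=n\,(\log d/n)^{1/(4\Delta-3)}.$$
*For $r\le n^{4/5}$, the conclusion of Theorem 2 holds. On the other hand, $\lceil C\log d\rceil$ evenly spaced components suffice.*

| $\Delta$ | Leading, Corollary 1(a) | Leading, Corollary 2 | Evenly spaced |
|---|---|---|---|
| 2 | $d^{4/7}$ | $n^{4/5}$ | $\log d$ |
| 3 | $d^{8/11}$ | $n^{8/9}$ | $\log d$ |
| 5 | $d^{16/19}$ | $n^{16/17}$ | $\log d$ |
| 10 | $d^{12/13}$ | $n^{36/37}$ | $\log d$ |

**Table 1.** Components needed for exact recovery. Logarithmic factors are omitted in the two middle columns.

## 5 Discussion

On the networks studied here, the value of a set of components depends on how spread out its eigenvalues are. No choice of eigenvalues repairs a set with too little spread. In Corollaries 1(a) and 2 the loss comes entirely from keeping the leading components, since exponentially fewer components of the same matrix are enough.

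The results have the following limits.

- The constants $\gamma_0$ and $\theta_0$ depend on $\Delta$ and are not optimized. Square matrices, and the network on the shorter axis, are not covered.
- The data are Gaussian and well conditioned, so they are not approximately low rank. We show that the low-rank assumption of [4] cannot simply be dropped. A steep scree plot can have a large spread among its leading components.
- The lower bounds concern thresholding. They do not cover a preliminary rank transform, a cell-by-cell rescaling, or fitting a new model to the retained components.
- The upper bounds use a repeated motif and known spectra. Extending them to general sparse networks remains open.

## Appendix A. Standard tools

Below, $g$ is a standard Gaussian vector. Besides McDiarmid's inequality, we use three concentration bounds.

- **(T1)** With probability at least $1-2e^{-t}$, $|g^TAg-\operatorname{tr}A|\le C(\sqrt t\|A\|_F+t\|A\|)$.
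- **(T2)** A 1-Lipschitz function of $g$ is within $t$ of its median with probability at least $1-2e^{-t^2/2}$. An $N\times n$ standard Gaussian matrix has least singular value at least $\sqrt N-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$.
- **(T3)** If $O$ is Haar on $SO(N)$ and $G$ is $L$-Lipschitz in Frobenius norm, then $\mathbb P(G(O)\ge\mathbb EG+t)\le e^{-(N-2)t^2/(24L^2)}$ [13, Theorem 5.17].

Rotating the genes does not change $XX^T$, so we take $B$ diagonal. The columns $\mathbf x_j$ of $X$ are then independent, with laws $\mathcal N(0,(\Psi+\mu_j)^{-1})$. These covariances lie between $I/(2\kappa)$ and $I$.

## Appendix B. The eigenvalues and eigenvectors of the data

Put $F(s)=\frac1m\sum_l(\psi_l+s)^{-1}$.

**Lemma 1.** *With high probability,*
$$\max_i|e_i/d-F(\mu_i)|\le C\sqrt{n/d},\tag{1}$$
$$\max_i|e_i/d-\xi_i|\le C\sqrt{\log d/d}.\tag{2}$$
*The $\xi_i$ also satisfy (1). Replacing $\xi_i$ by $e_i/d$ changes $\sqrt{J_k}$ by $o(1)$ with high probability.*

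*Proof.* We have $\mathbb EX^TX=d\operatorname{diag}(F(\mu_j))$. For a unit vector $w$, the vector $Xw$ is Gaussian with covariance at most $I$. Apply (T1) with $t=4n$ on a $\frac14$-net of size $9^n$ to get $\|X^TX-\mathbb EX^TX\|\le C\sqrt{nd}$. Weyl's inequality gives (1), and the medians inherit the bound.

Each $\sqrt{e_i}$ is 1-Lipschitz in $X$, so (T2) and (1) give (2).

Finally, the minimizing nodes $y_j$ can be taken in the convex hull of the points, which is bounded. Hence $\sqrt{J_k}$ is Lipschitz in the vector of points. By (2), that vector moves by $O(\sqrt{r\log d/d})=o(1)$. ∎

**Lemma 2.** *(a) If $H'\subseteq H$ has codimension $k$ in $H$, then each derivative $\partial_s^j(R_H-R_{H'})$ has trace norm at most $C_jk$ on $\mathcal S$.*

*(b) $\Phi(s)=V\operatorname{diag}(\rho(s))V^T$, where $\rho$ does not depend on $V$ and*
$$\big|\partial_s^j\big(\rho_l(s)-(\psi_l+s)^{-1}\big)\big|\le C_j\,n/d\qquad(s\in\mathcal S).$$

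*(c) With high probability, $\sup_{s\in\mathcal S}\|N^{-1}\operatorname{tr}_NR_{H_0}(s)-\Phi(s)\|_F\le C\sqrt{\log d/d}$.*

*Proof.* (a) With $A=\Psi+s$, we have $R_H=A^{-1/2}\Pi A^{-1/2}$, where $\Pi$ is the orthogonal projection onto $A^{1/2}H$. So $\|R_H\|\le2$, and $R_H-R_{H'}$ has rank $k$ and norm at most $2$. Now use $\partial_s^jR_H=(-1)^jj!R_H^{j+1}$ and telescope the difference of powers.

(b) Multiplying $X$ by $I_N\otimes V^T$ reduces to $V=I$. In that case, changing the sign of all rows of one type preserves the law of $X$, so $\Phi(s)$ is diagonal. The bound is (a) with $H=\mathbb R^d$ and $H'=H_0$.

(c) By (a), replacing one column of $X$ changes each entry of $\operatorname{tr}_NR_{H_0}(s)$ by $O(1)$. Apply McDiarmid's inequality on a grid of mesh $1/d$, and use $\|\partial_sR_{H_0}\|\le4$ between grid points. ∎

For small $\gamma_0$, part (b) gives $c\le-\tau'\le C$ on $\mathcal S$. Together with (1), it shows that $\beta_i=\tau^{-1}(\xi_i)$ exists in $\mathcal S$ and that $c\le\xi_i\le C$.

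The next lemma uses the angular Gaussian envelope of Kent, Ganeiber and Mardia [14].

**Lemma 3.** *Let $K$ be a symmetric $D\times D$ matrix with spectrum in $[c,C]$, and let $E=\operatorname{tr}K$. Let $u$ have density proportional to $\exp(-\frac E2u^TK^{-1}u)$ on the unit sphere. For symmetric $A$ with $\|A\|\le1$,*
$$\mathbb E\big(u^TAu-\operatorname{tr}(AK)/E\big)^2\le C'/D .$$

*Proof.* Let $v\sim\mathcal N(0,K)$. The direction $v/\|v\|$ has density proportional to $(u^TK^{-1}u)^{-D/2}$. The law of $u$ is this law reweighted by
$$h=(t\,e^{1-t})^{D/2}\le1,\qquad t=\frac ED\,u^TK^{-1}u .$$
For $u=v/\|v\|$ we have $t=(E/\|v\|^2)(v^TK^{-1}v/D)$. By Chebyshev's inequality, $t=1+O(D^{-1/2})$ with probability at least $\frac12$, and on that event $h\ge c$. So the law of $u$ is at most a constant times the law of $v/\|v\|$, and it is enough to prove the bound for the latter.

Put $A'=A-\operatorname{tr}(AK)I/E$. Then $\|A'\|\le2$, and $v^TA'v$ has mean zero and variance $O(D)$. The quantity to be bounded is $\mathbb E(v^TA'v/\|v\|^2)^2$. The event $\|v\|^2\ge E/2$ contributes $O(1/D)$. Its complement has probability $O(1/D)$, and the integrand is at most $4$. ∎

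Let $P_i=\operatorname{tr}_N(u_iu_i^T)$.

**Lemma 4.** *In probability,*
$$\sum_{i\in\mathcal I}\Big\|P_i-\frac{\Phi(\beta_i)}{m\xi_i}\Big\|_F^2\to0 .$$

*Proof.* Write $X=\sum_i\sqrt{e_i}\,u_i\tilde u_i^T$, giving each pair of singular vectors a random sign. In these coordinates, Lebesgue measure is the product of a measure on $(e_i)$ and the uniform measures on the two frames. The density of $X$ is proportional to
$$\exp\Big(-\tfrac12\sum_ie_i\,u_i^T\Psi u_i\Big)\exp\Big(-\tfrac12\sum_ie_i\,\tilde u_i^TB\tilde u_i\Big).$$

Condition on all the eigenvalues and on $u_j$ for $j\ne i$. Let $H_i$ be the orthogonal complement of these $n-1$ vectors. Then $u_i$ has density proportional to $\exp(-\frac{e_i}2u^T(\Psi+s)u)$ on the unit sphere of $H_i$, for any choice of $s$.

Suppose (1) holds, which is a condition on the eigenvalues alone. By Lemma 2(a), $\operatorname{tr}R_{H_i}(s)/d=F(s)+O(n/d)$. So for small $\gamma_0$ there is a unique $s_i\in\mathcal S$ with $\operatorname{tr}R_{H_i}(s_i)=e_i$. Apply Lemma 3 on $H_i$ with $K=R_{H_i}(s_i)$. Each entry of $P_i$ is a quadratic form in $u_i$ of norm at most $1$, so
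$$\mathbb E\Big[\big\|P_i-\operatorname{tr}_NR_{H_i}(s_i)/e_i\big\|_F^2\,;\ (1)\text{ holds}\Big]\le C/d .$$
The sum of these errors over $\mathcal I$ is $O(r/d)=o(1)$.

Now $H_0$ has codimension one in $H_i$. By Lemma 2(a) and (c), with high probability and for all $i$,
$$N^{-1}\operatorname{tr}_NR_{H_i}(s_i)=\Phi(s_i)+O(\sqrt{\log d/d}).$$
Taking traces and using (2) gives $\tau(s_i)=\xi_i+O(\sqrt{\log d/d})$. Hence $s_i=\beta_i+O(\sqrt{\log d/d})$, and
$$\operatorname{tr}_NR_{H_i}(s_i)/e_i=\Phi(\beta_i)/(m\xi_i)+O(\sqrt{\log d/d}).$$
The squares of these last errors sum to $O(r\log d/d)=o(1)$. ∎

## Appendix C. Constructing the motif

For $z\in\mathcal S^\Delta$, let $\pi_j(t)=\prod_{k\le j}(t+z_k)$. Let $T^0(z)$ be the $m\times m$ matrix with columns $(1/\pi_j(\psi_l))_{l\le m}$, for $j=0,\dots,\Delta$.

For an invertible matrix $T$, let $V(T)$ be the orthogonal matrix whose *rows* are obtained by Gram–Schmidt from the columns of $T$. For $T^0(z)$, these rows are the orthogonal rational functions with poles $-z_k$ [15].

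**Lemma 5.** *There are $\delta_0,\theta_0>0$ such that the following holds whenever $\|T-T^0(z)\|\le\delta_0$ for some $z\in\mathcal S^\Delta$. We have $|\det T|\ge c$, and all off-diagonal entries of $V(T)\operatorname{diag}(\psi)V(T)^T$ have magnitude at least $\theta_0$.*

*Proof.* By continuity and the compactness of $\mathcal S^\Delta$, it is enough to show that $T^0(z)$ is invertible and that the entries are nonzero for $T=T^0(z)$.

Regard vectors as functions on $\{\psi_1,\dots,\psi_m\}$. The first $j+1$ columns span $L_j=\{q/\pi_j:\deg q\le j\}$. This space has dimension $j+1$ because $j<m$, so $T^0(z)$ is invertible.

Write the Gram–Schmidt vectors as $\varphi_j=q_j/\pi_j$, and let $\ell_j$ be the coefficient of $t^j$ in $q_j$. Clearly $\ell_0\neq0$. For $j\ge1$, the relation $\varphi_j\perp L_{j-1}$ says that $q_j$ is orthogonal to all polynomials of degree below $j$, for the positive weights $\omega_l=1/(\pi_j\pi_{j-1})(\psi_l)$. Since $q_j$ is not orthogonal to itself, $\ell_j\ne0$.

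Let $i<j$. The function $t\varphi_i-\ell_it$ lies in $L_i$, so it is orthogonal to $\varphi_j$. Therefore
$$\langle t\varphi_i,\varphi_j\rangle=\ell_i\langle t,\varphi_j\rangle=\ell_i\sum_l\omega_l\,\psi_l\pi_{j-1}(\psi_l)\,q_j(\psi_l)=\frac{\ell_i}{\ell_j}\sum_l\omega_l\,q_j(\psi_l)^2\ne0 .$$
The last equality holds because $t\pi_{j-1}$ is monic of degree $j$. ∎

We use square brackets for divided differences, with repeated nodes allowed. Let $T(z)$ have columns $\mathbf 1$ and $(-1)^{j-1}\rho[z_1,\dots,z_j]$, for $j=1,\dots,\Delta$. If $\rho_l(s)$ were exactly $(\psi_l+s)^{-1}$, this matrix would be $T^0(z)$. Lemma 2(b) therefore gives $\|T(z)-T^0(z)\|\le C\gamma_0$.

In the same way, the matrix $T'(s)$ whose columns are the entrywise powers $\rho(s)^0,\dots,\rho(s)^\Delta$ is within $C\gamma_0$ of $T^0(s,\dots,s)$. We take $\gamma_0$ small enough that Lemma 5 applies to both, and at most $1/(4m)$.

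## Appendix D. From block traces to the ranking of edges

For types $a,b$, let $U_a$ be the $N\times r$ matrix with entries $u_i(p,a)$, and put $K_\lambda=U_a\operatorname{diag}(\lambda)U_b^T$. Then
$$(K_\lambda)_{pp'}=(M_\lambda)_{(p,a),(p',b)},\qquad\operatorname{tr}K_\lambda=\sum_{i\in\mathcal I}\lambda_i(P_i)_{ab},$$
and $\|K_\lambda\|_F\le\|\lambda\|$, $\|K_\lambda\|\le\|\lambda\|_\infty$.

Let $O$ be Haar on $SO(N)$ and independent of $X$, with rows $o_p$. The matrix $(O\otimes I_m)X$ has the same law as $X$, and this substitution replaces $K_\lambda$ by $OK_\lambda O^T$. We may therefore condition on $X$ and use only the randomness of $O$.

**Lemma 6.** *For each $\eta\in(0,1)$ there is $C_1$ with the following property. Let $a\ne b$ and $L\ge1$ with $C_1L^2\le\frac\varepsilon4\log d$. Suppose that $\sum_{i\in\mathcal I}(P_i)_{ab}^2\le L^2$ with high probability. Then with high probability, for all $\lambda\ne0$, all but $\eta N$ of the pairs $\{(p,a),(p,b)\}$ are outranked $de^{-C_1L^2}$ times in $M_\lambda$.*

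*Proof.* Normalize $\|\lambda\|=1$. The rows of $X$ of type $a$ form an $N\times n$ matrix $X_a$ with independent entries, whose variances depend only on the column and are at least $1/(2\kappa)$. By (T2) and (1), with high probability
$$\sigma_{\min}(U_a)\ge\sigma_{\min}(X_a)/\sqrt{e_1}\ge c,$$
and likewise for $b$. We may thus fix $X$ so that every unit $\lambda$ satisfies
$$|\operatorname{tr}K_\lambda|\le L,\qquad c\le\|K_\lambda\|_F\le1 .$$
For now fix $\lambda$, and write $K=K_\lambda$ and $K'=OKO^T$.

*Step 1: most diagonal entries are small.* Let $G_1=\frac1N\sum_p|NK'_{pp}-\operatorname{tr}K|$. The entry $K'_{pp}=o_p^TKo_p$ has mean $\operatorname{tr}K/N$ and variance at most $2/N^2$, so $\mathbb EG_1\le\sqrt2$. By Cauchy–Schwarz, $G_1$ is $2\|K\|_F$-Lipschitz in $O$. By (T3), $G_1\le2$ except with probability $e^{-cN}$.

*Step 2: a typical row has many large entries.* Set $T=L+12/\eta$ and
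$$\phi(t)=\min\{1,(|t|-T)_+\},\qquad h_p=\frac1N\sum_{p'}\phi(NK'_{pp'}).$$
Let $v=(I-o_1o_1^T)K^To_1$, so that $\|v\|^2=\|K^To_1\|^2-(o_1^TKo_1)^2$. We have $\mathbb E\,N(o_1^TKo_1)^2\le(L^2+2)/N\to0$. Markov's inequality, applied to $\exp(-\|K^Tg\|^2/(2t\|K\|_F^2))$, gives
$$\mathbb P(\|K^Tg\|^2\le t\|K\|_F^2)\le\sqrt{et}.$$
Writing $o_1=g/\|g\|$, we obtain a constant $\zeta>0$ such that $\sqrt N\|v\|\ge\zeta$ with probability at least $1-\eta/32-o(1)$.

Given $o_1$, the vector $(K'_{1p'})_{p'\ge2}$ has the law of $\|v\|g/\|g\|$ with $g\in\mathbb R^{N-1}$. Define $h_0$ by
$$4h_0=\mathbb P\big(|g_1|\ge2(T+1)/\zeta\big).$$
For a suitable $C_1$ we have $h_0/m\ge e^{-C_1L^2}\ge d^{-\varepsilon/4}$, and in particular $Nh_0\to\infty$. With high probability, $\|g\|\le2\sqrt N$ and at least $2h_0N$ coordinates of $g$ exceed $2(T+1)/\zeta$ in magnitude. Hence $\mathbb P(h_1<2h_0)\le\eta/16$ for large $d$.

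*Step 3: most rows are typical.* Let
$$G_2=\frac1N\sum_p\min\{1,(2-h_p/h_0)_+\}.$$
Step 2 gives $\mathbb EG_2\le\eta/16$. By Cauchy–Schwarz, $G_2$ is $(1/h_0)$-Lipschitz in $K'$, and so $(2/h_0)$-Lipschitz in $O$. By (T3), $G_2\le\eta/8$ except with probability $\exp(-cd^{1-\varepsilon/2})$.

*Step 4: all $\lambda$ at once.* Take a $(1/N)$-net of the unit sphere of $\mathbb R^{\mathcal I}$. Its size is at most $(3N)^r=\exp(o(d^{1-\varepsilon/2}))$, so the bounds of Steps 1 and 3 hold on the whole net with high probability. Moving $\lambda$ by $1/N$ changes $G_1$ by at most $2/\sqrt N$ and $G_2$ by at most $1/(Nh_0)$. Thus $G_1\le3$ and $G_2\le\eta/4$ for every unit $\lambda$.

It follows that all but $\eta N/4$ indices $p$ have $N|K'_{pp}|\le T$. Also, all but $\eta N/4$ rows have $h_p>h_0$, and each such row contains more than $h_0N$ entries with $N|K'_{pp'}|>T$. The same argument applies to the columns. Since $h_0N\ge de^{-C_1L^2}$, the lemma follows. ∎

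## Appendix E. The lower bounds

**Proof of Theorem 1.** Choose minimizing nodes $y_1,\dots,y_{\Delta-1}$ for $J_\Delta$ in the convex hull of the $\xi_i$. Put $z_k=\tau^{-1}(y_k)$ for $k<\Delta$, and $z_\Delta=0$. Let $V=V(T(z))$ and $\Psi_0=V\operatorname{diag}(\psi)V^T$. This is not circular, because $\rho$ and the $\xi_i$ do not depend on $V$. By Lemma 5, the motif is complete.

The first row of $V$ is $\mathbf 1/\sqrt m$. Its last row $v_m$ is orthogonal to $\rho[z_1,\dots,z_j]$ for every $j\le\Delta-1$. So the function
$$\chi(s)=\Phi(s)_{1m}=\langle\rho(s),v_m\rangle/\sqrt m$$
has $\chi[z_1,\dots,z_j]=0$ for these $j$. Newton's interpolation formula and Lemma 2(b) give
$$|\chi(\beta_i)|=\big|\chi[z_1,\dots,z_{\Delta-1},\beta_i]\big|\prod_{k<\Delta}|\beta_i-z_k|\le C\prod_{k<\Delta}|\xi_i-y_k| .$$
By Lemma 4, $\sum_{i\in\mathcal I}(P_i)_{1m}^2\le C(J_\Delta+1)$ with high probability.

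Apply Lemma 6 to the types $1$ and $m$, with $L^2=C(J_\Delta+1)$. Its hypothesis holds when $J_\Delta\le c\log d$ for small $c$, and then $de^{-C_1L^2}\ge d^{1-\varepsilon/4}\ge d^{3/4}$. All $N$ pairs of this type are true edges. ∎

**Proof of Theorem 2.** Let $y$ be the mean of the retained $\xi_i$, and put $s=\tau^{-1}(y)$. Take $V=V(T'(s))$, which gives a complete motif by Lemma 5.

Entrywise multiplication by $\rho(s)$ maps the span of the first $j$ columns of $T'(s)$ into the span of the first $j+1$. The symmetric matrix $\Phi(s)$ is therefore tridiagonal. For $|a-b|\ge2$ it follows that
$$|\Phi(\beta_i)_{ab}|\le C|\beta_i-s|\le C|\xi_i-y| .$$
By Lemma 4, $\sum_{i\in\mathcal I}(P_i)_{ab}^2\le C(J_2+1)$ with high probability.

By Lemma 6, either thresholding rule reports at most $\eta N+o(N)$ edges of each such type. The remaining $m-1$ types make up a fraction $2/m$ of the $\binom m2$ types of edge. ∎

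## Appendix F. The upper bound

Identify $\mathbf 1^\perp$ isometrically with $\mathbb R^\Delta$, so that $\Gamma$ is a $\Delta\times\Delta$ matrix.

**Lemma 7.** *The least eigenvalue of $\Gamma$ is at least $cJ_\Delta$.*

*Proof.* Assume $J_\Delta>0$. Then at least $\Delta$ of the $\beta_i$ are distinct. For $A\subseteq\mathcal I$, let $\mathcal V(A)$ be the squared Vandermonde determinant of $(\beta_i)_{i\in A}$, and put $D_k=\sum_{|A|=k}\mathcal V(A)$.

Passing from values to divided differences extracts the Vandermonde factor from a determinant. For $|A|=\Delta$, with $z=(\beta_i)_{i\in A}$, Lemma 5 gives
$$\det(f_i)_{i\in A}^2=\mathcal V(A)\det T(z)^2/m\ge c\,\mathcal V(A).$$
For $|A|=\Delta-1$, every maximal minor of $(f_i)_{i\in A}$ has square at most $C\mathcal V(A)$, because the divided differences are bounded.

By Cauchy–Binet, $\det\Gamma\ge cD_\Delta$, and the principal minors of $\Gamma$ of order $\Delta-1$ sum to at most $CD_{\Delta-1}$. Hence $\operatorname{tr}\Gamma^{-1}\le CD_{\Delta-1}/D_\Delta$. Finally, since $\tau$ is Lipschitz,
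$$\Delta D_\Delta=\sum_{|A|=\Delta-1}\mathcal V(A)\sum_{i\in\mathcal I}\prod_{k\in A}(\beta_i-\beta_k)^2\ge cJ_\Delta D_{\Delta-1}. \qquad ∎$$

**Proof of Theorem 3.** Write $J=J_\Delta$ and use the weights of Section 3. Lemma 7 gives $\|w\|^2\le C/J$ and $\|w\|_\infty\le C/J$. By construction, $\sum_iw_i\rho(\beta_i)-\psi$ is a multiple of $\mathbf 1$. So $\sum_iw_i\Phi(\beta_i)$ agrees with $\Psi_0$ off the diagonal.

Fix types $a,b$ and let $K=K_\lambda$. For $a\ne b$, Lemma 4 and Cauchy–Schwarz give, with high probability,
$$\frac{\operatorname{tr}K}N=\sum_{i\in\mathcal I}w_i\,m\xi_i\,(P_i)_{ab}=(\Psi_0)_{ab}+o(J^{-1/2}).\tag{3}$$
For all $a,b$ we also have $\|K\|_F\le Cd/\sqrt J$ and $\|K\|\le Cd/J$.

Rotate by $O$ as in Appendix D, and let $t=3\log d$. Write $o_1=g/\|g\|$ and apply (T1) to $K-(\operatorname{tr}K/N)I$. Except with probability $Ce^{-t}$,
$$|o_1^TKo_1-\operatorname{tr}K/N|\le C(\sqrt t\|K\|_F+t\|K\|)/N.\tag{4}$$
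The same bound applied to $K^TK$ gives $\|Ko_2\|^2\le C(\|K\|_F^2+t\|K\|^2)/N$. Given $o_2$, the vector $o_1$ is uniform on the unit sphere of $o_2^\perp$, so $|o_1^TKo_2|\le C\sqrt{t/N}\,\|Ko_2\|$ except with probability $Ce^{-t}$. Thus $|o_1^TKo_2|$ is also bounded by the right side of (4).

That right side is $O(\sqrt{\log d/J}+\log d/J)$, which is $O(\sqrt{\log d/J})$ because $J\ge\log d$. A union bound over the $d^2$ entries, together with (3), proves the theorem. ∎

## Appendix G. Computing the spread

We use one elementary fact. Suppose that the $j$-th retained $\xi$ equals $y+\sigma(G(j/r)+o(1))$, uniformly in $j\le r$, where $r\to\infty$ and $G$ is continuous and strictly monotone on $[0,1]$. Then
$$J_k\asymp r\,\sigma^{2(k-1)}.\tag{5}$$
For the upper bound, place all nodes at $y$. For the lower bound, take $k$ groups of at least $cr$ points each, at mutual distance at least $c\sigma$. Any $k-1$ nodes leave one group at distance at least $c\sigma/3$ from all of them.

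Note also that $J_k$ increases with $\mathcal I$, and that extra components can be given weight zero. So it is enough to evaluate $J_k$ at the ranks named in the corollaries, and those ranks satisfy Assumption 4 for a suitable $\varepsilon$.

**Proof of Corollary 1(a).** For $B=0$, the columns of $X$ are independent and identically distributed. Their covariance has a fixed spectral distribution with $m$ atoms, and $n/d$ is fixed. We use two published facts about the limiting spectral law $\varrho$ of $X^TX/d$ and its right endpoint $y$.

- As $t\downarrow0$, $\varrho([y-t,y])\sim c\,t^{3/2}$ [16].
- Define $y_i$ by $\varrho([y_i,\infty))=(i-\frac12)/n$. For every $\delta>0$, with high probability $|e_i/d-y_i|\le d^{-2/3+\delta}i^{-1/3}$ for all $i\le cn$. This is eigenvalue rigidity at a regular edge [17]. The right edge is regular here because the atoms and their masses are fixed.

For $d^{1/10}\le r=o(d)$, these give
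$$\xi_i=y-(r/d)^{2/3}\big(c'(i/r)^{2/3}+o(1)\big)$$
uniformly in $i\le r$. By (5), $J_k\asymp r(r/d)^{4(k-1)/3}$. Hence $J_\Delta\asymp(r/r_*)^{(4\Delta-1)/3}\log d$, and $J_2=O(1)$ at $r=\lfloor d^{4/7}\rfloor$. Theorems 1–3 finish the proof. ∎

**Proof of Corollary 1(b).** The $\xi_i$ are bounded, so $J_\Delta\le Cr$. Theorem 1 then gives the second claim.

For the first claim we show that the eigenvalues cannot cluster, by the Schur complement argument of [18]. Let $\delta=1/(4\Delta)$. Delete column $j$ of $X$, and let $e'_l$ and $u'_l$ be the resulting nonzero eigenvalues and left singular vectors. These are independent of $\mathbf x_j$. By a chi-square tail bound and a union bound, with high probability every $j$ and every run $A$ of at least $\delta n/2$ consecutive indices satisfy
$$\sum_{l\in A}\langle u'_l,\mathbf x_j\rangle^2\ge c|A| .$$
By interlacing and (1), every $e'_l$ is at least $cd$.

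Suppose that $[y-t,y+t]$ contains $k\ge\delta n$ of the $e_i$, and let $Q=(X^TX-y-\mathrm it)^{-1}$. By interlacing, the interval contains at least $k-1$ of the $e'_l$. The imaginary part of the Schur complement formula gives
$$\frac1{|Q_{jj}|}\ge\sum_l\frac{t\,e'_l\,\langle u'_l,\mathbf x_j\rangle^2}{(e'_l-y)^2+t^2}\ge\frac{cdk}t .$$
Hence $k/(2t)\le\operatorname{Im}\operatorname{tr}Q\le Cnt/(dk)$, so $k\le Ct\sqrt{n/d}$. This contradicts $k\ge\delta n$ when $t$ is a small enough constant multiple of $d$.

By (2), there is therefore a constant $c_2>0$ such that every interval of length $2c_2$ contains fewer than $\delta n$ of the $\xi_i$. Such an interval contains at most $\delta r+1$ of the evenly spaced ones. So for any $\Delta-1$ nodes and large $r$, at least half of the retained points are at distance at least $c_2$ from every node. This gives $J_\Delta\ge cr$, and Theorem 3 applies. ∎

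**Proof of Corollary 2.** Here $\mu_i=2-2\cos(\pi(i-1)/n)$. By Lemma 1, $\xi_i=F(\mu_i)+O(\sqrt{n/d})$, and $\sqrt{n/d}\le n^{-2/5}$ because $\alpha\le5/9$.

For $r\asymp r_*$ we have $(r/n)^2\ge c(\log d/n)^{2/5}\gg n^{-2/5}$. Hence
$$\xi_i=F(0)-(r/n)^2\big(c'(i/r)^2+o(1)\big)$$
uniformly in $i\le r$. By (5), $J_\Delta\asymp r(r/n)^{4(\Delta-1)}=(r/r_*)^{4\Delta-3}\log d$.

For $r\le n^{4/5}$, placing the node at $F(0)$ gives $J_2\le Cr\,n^{-4/5}=O(1)$.

For evenly spaced components, (5) applies with $\sigma=1$ and $G(t)=F(2-2\cos\pi t)$, so $J_\Delta\asymp r$. Theorems 1–3 give all the claims. ∎
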